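# A SHORT PROOF OF STRONG CONSISTENCY FOR A VAREXTROPY ESTIMATOR WITH DIRECTLY RIEMANN INTEGRABLE KERNEL UNDER SUMMABLE α-MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamini, Goodarzi and Salimi stated that a recursive kernel estimator of varextropy is strongly consistent when $\alpha(n)=O(n^{-6})$ and the density $f$ is bounded and has bounded support. We give a short proof for directly Riemann integrable kernels, which include all kernels of bounded variation. The proof needs one variance estimate, and it uses neither uniform convergence of the density estimator nor approximation of the empirical process. It applies whenever $\sum\alpha(n)<\infty$, $\int f^3<\infty$, and the bandwidths tend to zero no faster than $n^{-1/2}$. The original statement lists no regularity condition on the kernel, and we show by an example that it is false without one.

*Keywords:* Kernel estimator, Strong consistency, Strong mixing, Varextropy function.
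*2020 MSC:* Primary 62G05, 62G20.

## 1. Introduction

Let $X$ be a nonnegative random variable whose distribution function $F$ has a density $f$. Lad et al. [9] introduced the extropy $J(X)=-\frac12\int f^2(x)dx$, which is the mean of $-\frac12f(X)$. Vaselabadi et al. [13] studied the corresponding variance, called varextropy:

$$VJ(X)=\frac14\left[\int f^3(x)dx-\left(\int f^2(x)dx\right)^2\right].\tag{1}$$

Since $f\in L^1$, this is finite as soon as $f\in L^3$. We consider its estimation from observations $X_1,X_2,\ldots$, each with density $f$, which are dependent in the following sense.

**Definition 1.1.** For $n\ge1$, let $\alpha(n)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(X_j:j\le k)$ and $B\in\sigma(X_j:j\ge k+n)$. The sequence is α-mixing if $\alpha(n)\to0$.

Wolverton and Wagner [14] introduced the recursive density estimator

$$f_n(x)=\frac1n\sum_{j=1}^n\frac1{\psi_j}K\left(\frac{x-X_j}{\psi_j}\right).\tag{2}$$

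Zamini et al. [15] built varextropy estimators from (2). Following Masry [10], they took a kernel $K$ of order $s$ and positive bandwidths $\psi_j$ such that:

**A₁:** $K$ is symmetric, nonnegative and bounded.

**A₂:** $\int K(u)du=1$ and $\int uK(u)du=0$.

**A₃:** $\psi_n\to0$ and $n\psi_n\to\infty$.

**A₄:** $n^{-1}\sum_{j\le n}(\psi_j/\psi_n)^l$ has a finite limit for $l=1,2,\ldots,s+1$.

**A₅:** $n^{-1}\sum_{j\le n}(\psi_n/\psi_j)^l$ has a finite limit for $1\le l<2$.

Their main result [15, Theorem 2.1] asserts that the estimator (3) below converges almost surely to $VJ(X)$, if the sequence is stationary, $\alpha(n)=O(n^{-6})$, and $f$ is bounded with bounded support. Their argument combines uniform convergence of $f_n$ to $f$, the Kiefer process approximation of Philipp and Pinzur [11], and a law of the iterated logarithm.

For independent data, Chaudhary and Gupta [2, Theorem 5] stated weak consistency of a similar estimator with the Gaussian kernel. Goodarzi and Zamini [7, Theorem 6] treated a weighted version, again for independent data, with a compactly supported Lipschitz kernel. Their argument is shorter than that of [15], but it also quotes uniform convergence of the density estimator. That step contains the main difficulty, and boundedness of $f$ does not justify it. Indeed, for continuous $K$ a uniform limit of $f_n$ is continuous, which excludes even the uniform density.

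Some regularity of $K$ is implicit in [15], since equation (27) there integrates with respect to $df_n^2$. We make the following assumption, known as direct Riemann integrability. Here $\operatorname{osc}(K;I)=\sup_IK-\inf_IK$.

**A₆:** $\omega(\delta):=\delta\sum_{r\in\mathbb Z}\operatorname{osc}\big(K;[r\delta,(r+1)\delta]\big)\to0$ as $\delta\to0$.

Every kernel of bounded variation satisfies A₆, because $\omega(\delta)$ is at most $\delta$ times the total variation. This covers the Gaussian kernel used in [15], the kernels of [7], and the uniform and Epanechnikov kernels. Assumption A₆ is our only addition to the hypotheses of [15, Theorem 2.1], and that theorem is false if nothing is added.

The idea of our proof is to spread each observation over a short interval. A sample average of powers of $f_n(X_i)$ then lies between two Lebesgue integrals of products of kernel estimators. Convergence in $L^2$ and $L^3$ suffices for such integrals, and it follows from a variance estimate.

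The supporting devices are known. The Fourier computation of the integrated variance under strong mixing goes back to Mokkadem; see Rio [12, Chapter 1]. Devroye [4] approximated kernels by step functions. Etemadi [5] used monotonicity to extend a strong law from a subsequence.

In Section 2 we prove the consistency theorem. Section 3 applies the same estimate to plug-in estimators, including those of residual and past varextropy. The counterexample is given in Section 4.

## 2. Kernel-based estimation of varextropy

The estimator of [15] is

$$\hat VJ_1(X)=\frac14\left[\frac1n\sum_{i=1}^n\tilde f_n(X_i)^2-\left(\frac1n\sum_{i=1}^n\tilde f_n(X_i)\right)^2\right],\tag{3}$$

where

$$\tilde f_n(X_i)=\frac1{n-1}\sum_{j\le n,\ j\ne i}\frac1{\psi_j}K\left(\frac{X_i-X_j}{\psi_j}\right).$$

Write $\|\cdot\|_q$ for the norm of $L^q(\mathbb R)$, and put $L_b(x)=b^{-1}L(x/b)$ and $\hat g(t)=\int e^{\mathrm itx}g(x)dx$. We use three textbook facts.

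(a) *Approximate identities* [6, Chapter 8]. If $L\in L^1$ and $f\in L^q$ with $1\le q<\infty$, then $L_b*f\to(\int L)f$ in $L^q$ as $b\to0$.

(b) *The covariance inequality* [8]. If $u,v$ are complex Borel functions bounded by $1$ and $i\ne j$, then $|\operatorname{Cov}(u(X_i),v(X_j))|\le16\,\alpha(|i-j|)$.

(c) *The Hausdorff–Young inequality* [6, Chapter 8]. If $g\in L^1\cap L^2$, $2\le q<\infty$ and $q'=q/(q-1)$, then $\|g\|_q\le\|\hat g\|_{q'}$.

**Theorem 2.1.** *Let $K$ satisfy A₁, A₂ and A₆, and suppose that:*

*(i) $\sum_n\alpha(n)<\infty$,*

*(ii) $\int f^3(x)dx<\infty$,*

*(iii) $\psi_n\to0$, and $\psi_n\ge cn^{-1/2}$ for some $c>0$ and all $n$.*

*Then*

$$\lim_{n\to\infty}\hat VJ_1(X)=VJ(X),\quad a.s.$$

*In particular, this holds under A₁–A₆ when $\alpha(n)=O(n^{-6})$ and $f$ is bounded.*

*Proof.* For the last sentence, note that a bounded density satisfies (ii). Also, the term $j=1$ of A₄ with $l=2$ shows that $\psi_1^2/(n\psi_n^2)$ is bounded, which together with A₃ gives (iii).

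Now assume (i)–(iii), and put $h_n=cn^{-1/2}$, so that $\psi_j\ge h_n$ for $j\le n$. Constants $C$ do not depend on $n$ or $t$.

*Step 1: the variance estimate.* Call $L=\sum_{r\in\mathbb Z}a_r1_{[r\delta,(r+1)\delta)}$ a step kernel if $\delta>0$, $a_r\ge0$ and $\sum a_r<\infty$. For such an $L$ let

$$G_n(x)=\frac1n\sum_{j=1}^nL_{b_j}(x-X_j),$$

where either $b_j=\psi_j$ throughout or $b_j=h_n$ throughout. We claim that, for $q=2,3$,

$$\Big\|G_n-\Big(\int L\Big)f\Big\|_q\to0\quad\text{a.s. along }n=k^5.\tag{4}$$

By (a) and Cesàro averaging, $EG_n=n^{-1}\sum_jL_{b_j}*f\to(\int L)f$ in $L^q$. The remainder $D_n=G_n-EG_n$ has Fourier transform

$$\hat D_n(t)=\frac1n\sum_{j=1}^n\hat L(b_jt)\left(e^{\mathrm itX_j}-Ee^{\mathrm itX_j}\right).$$

Termwise integration gives $|\hat L(t)|\le\min(\delta,2/|t|)\sum a_r\le C/(1+|t|)$. Since $b_j\ge h_n$, (b) and (i) yield

$$E|\hat D_n(t)|^2\le\frac{C}{n(1+h_n|t|)^2}.$$

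As $q'$ is $2$ or $3/2$, (c) and Jensen's inequality give

$$E\|D_n\|_q^{q'}\le\int\left(E|\hat D_n(t)|^2\right)^{q'/2}dt\le\frac{C}{n^{q'/2}h_n}\le Cn^{-1/4}.$$

These bounds are summable along $n=k^5$. Hence $\sum_k\|D_{k^5}\|_q^{q'}<\infty$ almost surely, which proves (4).

*Step 2: from sample averages to integrals.* Fix $p\in\{1,2\}$ and put $S_n=n^{-1}\sum_{i\le n}f_n(X_i)^p$. Take $\delta>0$ with $\omega(\delta)<\infty$. For $u\in[r\delta,(r+1)\delta)$, let $K^-(u)$ and $K^+(u)$ be the infimum and supremum of $K$ on $[(r-1)\delta,(r+1)\delta]$. Then

$$K^-(u)\le K(u-v)\le K^+(u),\qquad u\in\mathbb R,\quad 0\le v\le\delta,\tag{5}$$

and $\int(K^+-K^-)\le2\omega(\delta)$. Thus $K^\pm$ are step kernels, and their integrals $\kappa^\pm$ tend to $1$ as $\delta\to0$.

Let $f_n^\pm$ be the estimator (2) with kernel $K^\pm$. Taking $u=(x-X_j)/\psi_j$ and $v=(x-X_i)/\psi_j$ in (5), we obtain

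$$f_n^-(x)\le f_n(X_i)\le f_n^+(x)\qquad\text{for }x\in[X_i,X_i+\delta h_n).$$

Raise this to the power $p$, average over $x$ in the interval, and then average over $i$. The result is

$$\int(f_n^-)^pg_n\,dx\le S_n\le\int(f_n^+)^pg_n\,dx,\qquad g_n=\frac1{n\delta h_n}\sum_{i=1}^n1_{[X_i,X_i+\delta h_n)}.\tag{6}$$

The function $g_n$ is itself of the form $G_n$, with $L=\delta^{-1}1_{[0,\delta)}$ and $b_j=h_n$. By (4), almost surely along $n=k^5$, we have $g_n\to f$ and $f_n^\pm\to\kappa^\pm f$ in $L^{p+1}$. By Hölder's inequality, the two integrals in (6) tend to $(\kappa^\pm)^p\int f^{p+1}$. Letting $\delta\to0$ through a sequence gives

$$S_n\to\int f^{p+1}(x)dx\quad\text{a.s. along }n=k^5.\tag{7}$$

*Step 3: all $n$, and the diagonal terms.* Since $K\ge0$, the quantity

$$n^{p+1}S_n=\sum_{i\le n}\Big(\sum_{j\le n}K_{\psi_j}(X_i-X_j)\Big)^p$$

is nondecreasing in $n$. As $(k+1)^5/k^5\to1$, the convergence (7) extends to the full sequence. Finally,

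$$\left|f_n(X_i)-\frac{n-1}n\tilde f_n(X_i)\right|=\frac{K(0)}{n\psi_i}\le\frac{K(0)}{nh_n}\to0$$

uniformly in $i\le n$. By Minkowski's inequality, $n^{-1}\sum_i\tilde f_n(X_i)^p\to\int f^{p+1}$ almost surely for $p=1,2$. Substituting these limits in (3) gives (1). □

The theorem requires no continuity or boundedness of $f$ and no bound on its support. It also covers the bandwidth $\psi_j=j^{-1/2}$ used in the simulations of [15], which does not satisfy A₄.

## 3. Plug-in estimators for varextropy, residual and past varextropy

Fix $t$ with $0<F(t)<1$. The varextropy, past varextropy and residual varextropy are the values of

$$\frac1{4w^3}\int_Bf^3(x)dx-\frac1{4w^4}\left(\int_Bf^2(x)dx\right)^2\tag{8}$$

when $(B,w)$ is $((0,\infty),1)$, $((0,t),F(t))$ and $((t,\infty),1-F(t))$, respectively. The estimators $\hat VJ_2(X)$, $\hat VJ(X_{[t]})$ and $\hat VJ(X_t)$ of [15] replace $f$ by $f_n$ and $F(t)$ by $\int_0^tf_n$ in (8). That paper considers their convergence in probability.

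**Theorem 3.1.** *Under the assumptions of Theorem 2.1, and for each $t$ with $0<F(t)<1$, these three estimators converge almost surely to the corresponding values of (8).*

*Proof.* It suffices to prove that $\int_Bf_n^q\to\int_Bf^q$ almost surely, for $q=2,3$ with $B$ any of the three intervals, and for $q=1$ with $B=(0,t)$. By (5), $f_n^-\le f_n\le f_n^+$. By (4),

$$\int_B(f_n^\pm)^q\to(\kappa^\pm)^q\int_Bf^q\quad\text{a.s. along }n=k^5.$$

For $q=1$ this follows from convergence in $L^2$, since $(0,t)$ is bounded. Letting $\delta\to0$ through a sequence gives the required limit along $n=k^5$. It extends to all $n$ because $n^q\int_Bf_n^q$ is nondecreasing. □

## 4. A counterexample without regularity of the kernel

Assumptions A₁ and A₂ remain true when $K$ is set equal to zero on a symmetric null set. Under α-mixing, however, all the differences $X_i-X_j$ can lie in one null set. Aaronson et al. [1] used this kind of obstruction for $U$-statistics of ergodic sequences; see also Dehling et al. [3]. We adapt their idea, using the standard Markov chain of independently flipped binary digits.

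**Theorem 4.1.** *There exist a stationary sequence with $\alpha(n)\le2^{-n}$ and a bounded density supported on $[0,2]$, and a Borel kernel and bandwidths satisfying A₁–A₅ with $s=2$, such that $VJ(X)=3/256$ and $\hat VJ_1(X)=0$ almost surely for every $n\ge2$.*

*Proof.* Let $\xi_1=(\xi_{1,r})_{r\ge1}$ consist of independent fair bits. Obtain $\xi_{i+1}$ from $\xi_i$ by flipping each bit independently with probability $1/4$. Let $\eta_1,\eta_2,\ldots$ be independent Bernoulli$(1/4)$ variables, independent of all the bits, and set

$$X_i=\eta_i+\sum_{r\ge1}2^{-r}\xi_{i,r}.$$

This sequence is stationary, with density $3/4$ on $(0,1)$ and $1/4$ on $(1,2)$. Thus $VJ(X)=\frac14\left(\frac7{16}-\frac{25}{64}\right)=\frac3{256}$.

The transition operator of the Markov chain $(\xi_i,\eta_i)$ averages over $\eta$ and then multiplies each Walsh function $\prod_{r\in R}(-1)^{\xi_r}$, with $R$ finite, by $2^{-|R|}$. The Walsh functions form an orthonormal basis, so the operator has norm at most $1/2$ on square integrable functions of mean zero. The Markov property and the Cauchy–Schwarz inequality give $\alpha(n)\le2^{-n}$.

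Let $N$ be the set of real $x$ for which $M^{-1}\sum_{m=1}^M\cos(2\pi2^mx)$ does not tend to $0$ as $M\to\infty$. This set is symmetric and Borel. It has Lebesgue measure zero, by the ergodic theorem for $x\mapsto2x\bmod1$.

Fix $i\ne j$. The variables $d_r=\xi_{i,r}-\xi_{j,r}\in\{-1,0,1\}$ are independent, identically distributed and symmetric, with

$$P(d_r=0)=a:=\tfrac12\left(1+2^{-|i-j|}\right)>\tfrac12.$$

Modulo $1$ we have $2^m(X_i-X_j)=\sum_{r\ge1}2^{-r}d_{m+r}$. The ergodic theorem for $(d_r)$ therefore gives

$$\frac1M\sum_{m=1}^M\cos\big(2\pi2^m(X_i-X_j)\big)\to\prod_{r\ge1}\big(a+(1-a)\cos(2\pi2^{-r})\big),\quad a.s.$$

Each factor is at least $2a-1>0$, and the $r$th factor is $1-O(4^{-r})$. The product is therefore positive, so $X_i-X_j\in N$ almost surely.

Take $\psi_j=j^{-1/5}$. Then A₃ holds, and the limits in A₄ and A₅ are $5/(5-l)$ and $5/(5+l)$. The set $N^*=\bigcup_j\psi_j^{-1}N$ is symmetric and null, so

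$$K=\tfrac12\,1_{[-1,1]\setminus N^*}$$

is a kernel of order $2$ satisfying A₁ and A₂. Almost surely $K((X_i-X_j)/\psi_j)=0$ for all $i\ne j$. Hence every $\tilde f_n(X_i)$ vanishes, and so does $\hat VJ_1(X)$. □

## 5. Conclusion

For directly Riemann integrable kernels, the inequalities (6) reduce the strong consistency of $\hat VJ_1(X)$ to a single variance estimate. The argument needs summable mixing coefficients, $f\in L^3$, and bandwidths tending to zero no faster than $n^{-1/2}$. Under the same conditions it also gives strong consistency of the plug-in estimators. Theorem 4.1 shows that A₆ cannot simply be omitted, although we do not claim that it is the weakest possible condition on the kernel.
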